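# Offline Log-Loss Bounds Online Regret in Meta Reinforcement Learning with Task-Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline meta reinforcement learning (meta-RL), each training task is usually recorded under its own behavior policy. Such data need not show what happens when one task's policy is run in another task, which is exactly what online adaptation does. We prove that adaptation is nevertheless controlled by a purely offline quantity.

Take any generative model of $m$ behavior episodes. Let $\ell$ bound its excess log-loss on the test task's own behavior data, and let $\Lambda$ be the mass of an upper envelope of the behavior visitation probabilities. We turn the model into an agent whose regret against the behavior policy over $T$ episodes is $\tilde O(\sqrt{(\Lambda+X/m)\,\ell\,T})$, in any MDP with $X$ state-action pairs. The bound assumes no realizability, identifiability or exploratory data, and it has no explicit horizon factor. Under a coverage condition with constant $C$, we obtain $O(\sqrt{\Lambda\ell T(1+CT/m)})$, which does not depend on $X$. Every term in both bounds is necessary up to logarithms. We also show that filtering episodes for a black-box task encoder can be exponentially slower, even when the encoder is exact.

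## 1. Introduction

An agent that has watched experts solve many related tasks should be able to solve a new one after a little practice. Offline meta-RL formalizes this goal. Existing methods often rely on something more, such as demonstrations of the test task (Li et al., 2021; Mitchell et al., 2021), reward functions for relabeling (Dorfman et al., 2021), or interaction during training (Pong et al., 2022).

Wang et al. (2023) posed adaptation without such help as an open problem and identified the obstacle, which they call *transition-reward distribution shift*. Behavior policies depend on the task, so an action has different outcomes in the dataset than it has for an agent that does not know the task. Their algorithm, IDAQ, discards online episodes that look out of distribution. Their theory shows that some task hypothesis generates in-distribution episodes, with a bound that requires exponentially many training tasks. It does not bound the number of episodes needed to find that hypothesis.

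Consider a robot that must pass $H$ doors, each with two handles. The task determines which handle opens each door, and the other handle drops the robot into a pit. The expert data contain only successes. An agent that discards its failures needs about $2^H$ attempts. Yet a failure at one door contradicts every stored episode that used the same handle there. The mismatch with the offline data is therefore the signal that the agent should learn from.

We show that this works in general, with stochastic dynamics and an imperfect model:

- **(i)** The regret of online adaptation is bounded by the model's prediction loss on behavior data alone (Theorems 1 and 2).
- **(ii)** Each term of these bounds is unavoidable up to logarithms (Theorem 3).
- **(iii)** No filter achieves a comparable guarantee with few calls to a task encoder (Theorem 4).

The agent, *Pooled Adaptation by Imitation and Reweighting* (PAIR), keeps weights on datasets that the model could generate. It pools them, imitates the pool, and reweights each dataset by comparing its stored outcomes with the observed ones. Online episodes are never given to the model as context, so the guarantee needs no accuracy outside the offline distribution.

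To our knowledge, these are the first regret bounds for MDPs with unknown, task-dependent dynamics that depend on a model only through its loss on task-dependent behavior data. For expert data, they show that demonstrations of the test task can be replaced by online episodes, and they say how many are needed.

## 2. Notations and Preliminaries

### 2.1. Tasks and Regret

The finite state space has layers $h=0,\dots,H$, with one initial state $s_0$ and one terminal state $s_H$. Each nonterminal state has a finite action set. We write $x=(s,a)$ for a state-action pair and $X$ for the number of pairs over all layers.

A task $\kappa$ is a kernel $P_\kappa(y\mid x)$ over outcomes $y=(r,s')$. Rewards at each step lie in a known finite set of nonnegative numbers, and the maxima of these sets sum to at most 1. An episode $\tau=(x_0,y_0,\dots,x_{H-1},y_{H-1})$ thus has return $R(\tau)\in[0,1]$. This includes the setting of Wang et al. after dividing rewards by $H$.

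A policy $\pi$ has episode law $\mathbb P^\pi_\kappa$, visitation probabilities $d^\pi_\kappa(x)$ and value $J_\kappa(\pi)$. An agent plays episodes $\tau_1,\dots,\tau_T$ in an unknown task $\kappa$. Its regret against a policy $\mu$ is
$$\mathrm{Reg}_T(\kappa,\mu)=T J_\kappa(\mu)-\mathbb E\sum_{t=1}^T R(\tau_t).$$

For a kernel $P$, write $Pf(x)=\sum_yP(y\mid x)f(y)$. Let $D^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ be the squared Hellinger distance. We use the standard inequalities $\mathrm{TV}\le D$ and $D^2\le \mathrm{KL}$.

### 2.2. Offline Meta-Training

Tasks and their behavior policies $(\kappa,\mu)$ are drawn jointly, and each training task contributes $m$ independent episodes from $\mathbb P^\mu_\kappa$. Meta-training produces a *sequence model* $\mathbb Q$, which may be any distribution on $m$-tuples of episodes. The agent receives no offline data from the test task.

**Definition 1 (Excess log-loss).** $\;\ell_m(\kappa,\mu)=\mathrm{KL}\big((\mathbb P^\mu_\kappa)^{\otimes m}\,\|\,\mathbb Q\big)$.

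This is the cumulative next-token loss of $\mathbb Q$ on behavior data, minus the loss of a predictor that knows $(\kappa,\mu)$.

**Definition 2 (Envelope).** An envelope is a function $\rho(x)\ge0$, with mass $\Lambda=\sum_x\rho(x)$. An episode law is *admissible* if it visits each $x$ with probability at most $\rho(x)$.

If an admissible law exists, then $\Lambda\ge H\ge1$. Every law is admissible for $\rho\equiv1$. If each behavior policy's visitation probabilities are at most $L$ times the pooled ones, there is an envelope with $\Lambda=LH$, however large $X$ is.

## 3. Theory: Online Adaptation under Transition-Reward Distribution Shift

The agent is described in Section 4, and the proofs are in Appendix A.

### 3.1. Offline Prediction Controls Online Adaptation

Given an envelope $\rho$, put
$$\rho_m(x)=\min\Big\{1,\;2\rho(x)+\frac{\ln(XT^2)}m\Big\},\qquad \Lambda_m=\sum_x\rho_m(x)\le\min\Big\{X,\;2\Lambda+\frac{2X\ln(XT)}m\Big\}.$$

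**Theorem 1.** *For every model $\mathbb Q$, envelope $\rho$, number of episodes $T$ and $\alpha\in(0,1]$, there is an agent such that, for every task $\kappa$ and every policy $\mu$ with $d^\mu_\kappa\le\rho$,*
$$\mathrm{Reg}_T(\kappa,\mu)\le 3\alpha\Lambda_mT+\frac{40\,\ell_m(\kappa,\mu)+6/T}{\alpha}.\tag{1}$$
*Given $\ell\ge1/T$, a suitable $\alpha$ ensures that, whenever $\ell_m(\kappa,\mu)\le\ell$,*
$$\mathrm{Reg}_T(\kappa,\mu)\le24\sqrt{\Lambda_m\,\ell\,T}.$$

The policy $\mu$ may be deterministic, and the task is arbitrary wherever $\mu$ does not go. A wrong model causes no linear regret. It only enlarges $\ell$. Once $m\ge X\ln(XT)/\Lambda$, average suboptimality $\varepsilon$ takes $O(\Lambda\ell/\varepsilon^2)$ online episodes.

The theorem is informative even with one episode per task. Take $m=1$ and $\rho\equiv1$. If $\mathbb Q$ is the pooled episode law, averaging (1) over tasks gives regret $O(\sqrt{X(TI_1+1)})$, where $I_1$ is the mutual information between $(\kappa,\mu)$ and one behavior episode. For the doors this is $O(H\sqrt T)$.

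If instead $\mathbb Q$ is a Markov chain with policy $\bar\pi$ and kernel $\bar P$, and $\mu$ is Markov, the chain rule gives
$$\ell_1=\sum_s d^\mu_\kappa(s)\,\mathrm{KL}\big(\mu(\cdot|s)\,\|\,\bar\pi(\cdot|s)\big)+\sum_x d^\mu_\kappa(x)\,\mathrm{KL}\big(P_\kappa(\cdot|x)\,\|\,\bar P(\cdot|x)\big).$$
So the mismatch in policy and the mismatch in transitions and rewards add up, and both are measured only on behavior data.

Both inputs of Theorem 1 can be learned offline. Let $\mathbb P_m$ be the law of one training task's data, $I_m$ the mutual information between these data and $(\kappa,\mu)$, and $\bar d=\mathbb E\,d^\mu_\kappa$.

**Corollary 1.** *Suppose that $d^\mu_\kappa\le L\bar d$ almost surely and that there are $n\ge8L\ln(2XT)$ i.i.d. training tasks. Let $\mathcal M$ be any finite class of sequence models, and let*
$$\ell\ge\max\Big\{\frac1T,\;I_m+\min_{\mathbb Q\in\mathcal M}\mathrm{KL}(\mathbb P_m\|\mathbb Q)+\frac{\ln|\mathcal M|}{n}\Big\}.$$
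*There is an agent that, given the offline data, $\mathcal M$, $L$ and $\ell$, has expected regret on a fresh $(\kappa,\mu)$ at most*
$$1+24\sqrt{\Big(8LH+\frac{X(4+2\ln(XT))}{m}\Big)\,\ell\,T}.$$

The test task need not be close to any training task.

### 3.2. Large State Spaces

When $X$ is much larger than $m$, a coverage condition can take its place.

**Assumption 1.** There is $C\ge1$ such that $d^\pi_\kappa(x)\le C\rho(x)$ for every Markov policy $\pi$ and every $x$ with $\rho(x)>0$.

The envelope is shared by all tasks. The assumption does not ask the test task's own behavior policy to cover any other policy, so it allows the full transition-reward shift.

**Theorem 2.** *For every $\mathbb Q,\rho,T,C$ and $\ell>0$, there is an agent such that, for every $\kappa$ satisfying Assumption 1 and every $\mu$ with $d^\mu_\kappa\le\rho$ and $\ell_m(\kappa,\mu)\le\ell$,*
$$\mathrm{Reg}_T(\kappa,\mu)\le25\sqrt{\Lambda\,\ell\,T\,\Big(1+\frac{CT}{m}\Big)}.$$

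The constant $C$ appears only in the ratio $C/m$, so offline episodes can pay for it.

### 3.3. Limits of Online Adaptation

An *instance* with parameters $(\Lambda,\ell)$ consists of a model, an envelope of mass at most $\Lambda$, and a distribution over pairs $(\kappa,\mu)$. In every pair, $\mu$ is optimal for $\kappa$, $d^\mu_\kappa\le\rho$, and $\ell_m(\kappa,\mu)\le\ell$.

**Theorem 3.** *There is a universal $c_0>0$ such that the following hold for all $m,T\ge1$. Each bound is on the average regret of every agent, even one that knows the instance.*

*(i) If $\Lambda\ge4$ and $\ell\ge\ln\Lambda$, some instance with $H=2$, $C=1$ and $X\le2+2\Lambda\ell$ forces regret $c_0\min\{T,\sqrt{\Lambda\ell T/\ln\Lambda}\}$.*

*(ii) If $X\ge4$, $0<\ell\le m$ and $T\ge mX/\ell$, some instance with $H=2$, $\Lambda=4$ and at most $X$ pairs forces regret $c_0\sqrt{X\ell T/m}$.*

*(iii) Let $H=\lceil\log_2(8T)\rceil+2$. If $\Lambda\ge4H$, $\ell\ge2H$ and $C\ge1$, some instance satisfying Assumption 1 forces regret $c_0T\min\{1,H^{-1}\sqrt{C\Lambda\ell/m}\}$.*

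Parts (i) and (ii) match the two terms of Theorem 1, and parts (i) and (iii) match those of Theorem 2. In particular, a small offline loss alone is not enough when neither $X$ nor $C$ is bounded.

We next consider filtering. An *exact encoder* takes a finite list of episodes and draws $(\kappa,\mu)$ from the posterior under offline data collection. It returns the whole law $\mathbb P^\mu_\kappa$, or reports failure if the list has probability zero. A *black-box agent* learns about the instance only through this encoder and its online episodes. This class contains IDAQ with an exact encoder and any uncertainty quantification computed from online episodes and sampled hypotheses.

**Theorem 4.** *Let $b\ge7$ be an integer. For every black-box agent making at most $N_q$ encoder calls, there is an instance with $H=2$, $\Lambda=5$, $C=1$ and an exact model with $\ell_m\le\ln(8^b+1)$ for all $m$, on which its average regret is at least*
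$$T\Big(\frac12-\frac{N_q+T+1}{2^b}\Big).$$

On the same instances, Theorem 2 with $m=T$ gives regret $O(\sqrt{bT})$. The model contains enough information, but extracting it by conditioning takes exponentially many calls or episodes.

## 4. PAIR: Pooled Adaptation by Imitation and Reweighting

### 4.1. Adaptation Framework

PAIR takes an envelope $\rho$, a parameter $\alpha\in(0,1]$, finitely many admissible episode laws $G_z$, called *hypotheses*, and prior weights $q_1(z)$. Write $v(G)=\mathbb E_GR$. Episode $t$ has three stages.

**Pooling stage.** Let $\bar G=\sum_zq_t(z)G_z$. We define an uncertainty $k(x)\in[0,1]$ one layer at a time. For $x$ in layer $h$ and any episode law $G$, put
$$w_h(\tau)=\prod_{i<h}(1-k(x_i)),\qquad d_G(x,y)=\mathbb E_G\big[w_h\,\mathbf 1\{x_h=x,\;y_h=y\}\big],$$
$$d_G(x)=\sum_yd_G(x,y),\qquad P_G(y\mid x)=\frac{d_G(x,y)}{d_G(x)},\qquad k(x)=\min\Big\{1,\frac{\alpha\rho(x)}{d_{\bar G}(x)}\Big\}.$$
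If $d_G(x)=0$, let $P_G(\cdot\mid x)$ be uniform. If $d_{\bar G}(x)=0$, let $k(x)=1$. Along every episode,
$$\sum_hw_h\,k(x_h)=1-w_H\le1.\tag{2}$$

**Imitation stage.** Play the Markov policy $\pi_t(a\mid s)\propto d_{\bar G}(s,a)$, taken to be uniform where these weights all vanish. Its critic is computed in the pool, backward from $V(s_H)=1$:
$$f(r,s')=r+V(s'),\qquad V(s)=\sum_a\pi_t(a\mid s)\,(1-k(s,a))\,P_{\bar G}f(s,a).$$
Note that $0\le f\le2$.

**Reweighting stage.** Using the observed episode, score any episode law $G$ by
$$Z_t(G)=\alpha v(G)+\sum_h\omega_h\big[f(y_h)-P_Gf(x_h)+k(x_h)\big],\qquad \omega_h=w_{h+1}\,k(x_h)\min\Big\{1,\frac{d_G(x_h)}{\rho(x_h)}\Big\},$$
where $\omega_h=0$ if $k(x_h)=1$. By (2), $\sum_h\omega_h\le1$, so $Z_t(G)\in[-2,4]$. Update
$$q_{t+1}(z)\propto q_t(z)\big(1+Z_t(G_z)/40\big).$$

A hypothesis thus earns credit for its return. It is charged when an observed outcome is worse than the one it predicts, and only at pairs that it visits.

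### 4.2. Properties of the Scores

Write $g_t(G)=40\ln(1+Z_t(G)/40)$. The pool is confounded, so its value can be far above the true value of $\pi_t$. The first lemma says that the charges add up to this gap.

**Lemma 1.** *Let $\nu$ be any distribution on hypotheses, and let $z\sim\nu$ be independent of the run. In every task,*
$$\sum_{t=1}^T\mathbb E\,g_t(G_z)\le40\,\mathrm{KL}(\nu\|q_1)+\alpha\,\mathbb E\sum_{t=1}^TR(\tau_t)+2\alpha^2\Lambda T.$$

The second says that a hypothesis with unbiased outcomes keeps its credit.

**Lemma 2.** *Fix $t$ and a possibly random law $G$, and put $\xi_h=f(y_h)-P_Gf(x_h)$. Let $(\mathcal F_h)$ be a filtration such that $\omega_h$ is $\mathcal F_h$-measurable and $\xi_h$ is $\mathcal F_{h+1}$-measurable. With $e_h=\mathbb E[\xi_h\mid\mathcal F_h]$,*
$$\mathbb E\,g_t(G)\ge\alpha\,\mathbb E\,v(G)-\frac{\alpha^2}{10}-\frac12\,\mathbb E\sum_h\omega_h\big(3|e_h|-k(x_h)\big).$$

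The third controls bias by the error of the whole episode law, with no factor of $H$.

**Lemma 3.** *Fix $k$ and $f$ as above, a law $G$ and a policy $\mu$. With $e(x)=P_\kappa f(x)-P_Gf(x)$,*
$$\sum_xd_G(x)\,k(x)\big(3|e(x)|-k(x)\big)_+\le22\,D^2(G,\mathbb P^\mu_\kappa).$$

### 4.3. Choice of Hypotheses

**Dataset hypotheses (Theorem 1).** Use the envelope $\rho_m$. The index $z$ is an $m$-tuple of episodes, and $q_1=\mathbb Q$. Let $\hat G_z$ be the empirical law of $z$. Set $G_z=\hat G_z$ if this law is admissible, and otherwise let $G_z$ be a fixed admissible law. No single hypothesis has to be accurate. It is enough that a true dataset is unbiased.

**Predictive hypotheses (Theorem 2).** Use the envelope $\rho$. The index $z$ is a tuple of $i$ episodes, where $0\le i<m$. Its weight $q_1(z)$ is $1/m$ times the probability that $\mathbb Q$ begins with $z$. Let $G_z$ be an admissible law closest in $D$ to the next-episode prediction $\mathbb Q(\cdot\mid z)$.

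Both families are exponentially large. If the hypotheses are instead $N$ explicit Markov chains, an episode of PAIR takes time polynomial in $N$ and the size of the MDP.

## 5. Related Work

**Confounded expert data.** Ortega et al. (2021) showed that sequence models trained on experts with hidden information mistake their own actions for evidence. Their remedy and that of Swamy et al. (2022) use interaction during training. Vuorio et al. (2024) identify a deconfounded policy offline, assuming infinitely long demonstrations that visit every state-action pair. Balazadeh et al. (2024) learn priors from heterogeneous experts without reward labels. They prove a regret bound for bandits and study MDPs empirically.

**Prediction loss and regret.** The closest reduction is that of Cai et al. (2024), who bound Bayesian bandit regret by the offline loss of a sequence model. Their loss concerns the outcomes of every action. Ours concerns only behavior data, applies to MDPs, and gives a bound for each task. Lee et al. (2023) require contexts whose collection does not use the hidden task, and Mutti and Tamar (2024) assume fully known candidate MDPs. Our case $m=1$ is an MDP counterpart of the entropy bound of Russo and Van Roy (2016).

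**Partial hypotheses.** Appel and Kosoy (2025) and Liu et al. (2025) compete with hypotheses that specify only a set of environments, extending the framework of Foster et al. (2021). The true environment must belong to one of those sets. Our hypotheses are only unbiased, or accurate on average. The balancing of charges in Lemma 1 is similar in spirit to the prediction market of Appel and Kosoy.

**Techniques.** PAIR combines several known ideas:

- Mixtures of occupancies are realized by Markov policies (Derman and Strauch, 1966).
- The score resembles a marginalized doubly robust estimate (Kallus and Uehara, 2020), used as in EXP4 (Auer et al., 2002).
- The update is Prod (Cesa-Bianchi et al., 2007).
- The mass $\Lambda$ is related to the expert overlap of McMahan and Streeter (2009) and to coverability (Xie et al., 2023).

Online learning over occupancies normally uses known or estimated dynamics (Zimin and Neu, 2013; Jin et al., 2020). PAIR keeps no estimate of the dynamics apart from its pool. Theorem 3 adapts the bandit lower bound of Auer et al. and the locks with random observations of Sekhari et al. (2021).

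## 6. Conclusion

A model that predicts task-dependent behavior data can be turned into an agent that matches the behavior policy of a new task. Every term of the resulting regret bounds is necessary up to logarithms.

The results are statistical, and we report no experiments. Theorem 4 rules out a general efficient implementation through a black-box encoder. The step size uses an upper bound on the excess log-loss, and the benchmark is any admissible policy that the model predicts well, not the Bayes-optimal agent. Efficient versions for structured models and sharp guarantees for improving on poor behavior policies remain open.

## Appendix A. Theory

### A.1. Main Results in Section 3.1

**Proof of Theorem 1.** Run PAIR with dataset hypotheses. Let $\nu=(\mathbb P^\mu_\kappa)^{\otimes m}$, and draw $z=(\tau^1,\dots,\tau^m)\sim\nu$ independently of the run. This dataset exists only in the analysis. We have $\mathrm{KL}(\nu\|q_1)=\ell_m(\kappa,\mu)$ and $\mathbb E\,v(\hat G_z)=J_\kappa(\mu)$.

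*The empirical law is unbiased.* Fix $t$. For $h<H$, let $\mathcal F_h$ be generated by the earlier online episodes and by the prefixes, up to and including the pair at step $h$, of $\tau_t,\tau^1,\dots,\tau^m$. Let $\mathcal F_H$ contain these episodes in full. Then
$$d_{\hat G_z}(x_h)=\frac1m\sum_iw_h(\tau^i)\,\mathbf 1\{x^i_h=x_h\}$$
is $\mathcal F_h$-measurable, and so is $\omega_h$.

When $\omega_h>0$, the number $P_{\hat G_z}f(x_h)$ is an average of $f(y^i_h)$ over the indices with $x^i_h=x_h$, with $\mathcal F_h$-measurable weights. Given $\mathcal F_h$, each such $y^i_h$ has law $P_\kappa(\cdot\mid x_h)$, and so does the online outcome $y_h$. Hence $\omega_he_h=0$, and Lemma 2 gives
$$\mathbb E\,g_t(\hat G_z)\ge\alpha J_\kappa(\mu)-\alpha^2/10.$$

*The empirical law is usually admissible.* The number $n_x$ of episodes of $z$ that visit $x$ is binomial, with $\mathbb Ee^{n_x}\le e^{(e-1)m\rho(x)}\le e^{2m\rho(x)}$. By Markov's inequality, $n_x>2m\rho(x)+\ln(XT^2)$ has probability at most $1/(XT^2)$. Thus $G_z\ne\hat G_z$ has probability at most $1/T^2$. The values of $g_t$ lie in an interval of length $40\ln(1.1/0.95)<6$, so
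$$\mathbb E\,g_t(G_z)\ge\alpha J_\kappa(\mu)-\alpha^2/10-6/T^2.$$

*Conclusion.* Sum over $t$ and apply Lemma 1 with the envelope $\rho_m$:
$$\alpha\,\mathrm{Reg}_T(\kappa,\mu)\le\alpha^2T(2\Lambda_m+1/10)+40\ell_m(\kappa,\mu)+6/T.$$
Since $\Lambda_m\ge1$, this proves (1).

If $\ell\ge\max\{\ell_m,1/T\}$, take $\alpha=\sqrt{46\ell/(3\Lambda_mT)}$, which gives $2\sqrt{138\Lambda_m\ell T}\le24\sqrt{\Lambda_m\ell T}$. If this $\alpha$ exceeds 1, the claimed bound exceeds $T$ and is trivial. ∎

**Proof of Corollary 1.** We use the Chernoff bound: a sum of independent $[0,1]$ variables with total mean $u$ is below $u/2$ with probability at most $e^{-u/8}$.

*The envelope.* Let $\hat d(x)$ be the fraction of the $nm$ offline episodes that visit $x$, and put $\rho=4L\hat d+2/m$. We claim that $L\bar d\le\rho$ with probability at least $1-1/T$.

Only pairs with $L\bar d(x)>2/m$ need checking. The variables $d^{\mu_i}_{\kappa_i}(x)/(L\bar d(x))$ lie in $[0,1]$ and have mean $1/L$. So $\sum_id^{\mu_i}_{\kappa_i}(x)\ge n\bar d(x)/2$, except with probability $e^{-n/(8L)}$. Given such tasks, the number of visits has mean at least $nm\bar d(x)/2>n/L$. So $\hat d(x)\ge\bar d(x)/4$, except with probability $e^{-n/(8L)}$. A union bound proves the claim.

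This envelope has mass $4LH+2X/m$, so $\Lambda_m\le8LH+X(4+2\ln(XT))/m$.

*The model.* We use the progressive mixture (Yang and Barron, 1999). Put the uniform prior on $\mathcal M$, let $\mathbb Q_i$ be the posterior mean after $i$ training tasks, and let $\hat{\mathbb Q}=\frac1{n+1}\sum_{i=0}^n\mathbb Q_i$. By convexity and the chain rule,
$$\mathbb E\,\mathrm{KL}(\mathbb P_m\|\hat{\mathbb Q})\le\frac1{n+1}\mathrm{KL}\Big(\mathbb P_m^{\otimes(n+1)}\,\Big\|\,\frac1{|\mathcal M|}\sum_{\mathbb Q\in\mathcal M}\mathbb Q^{\otimes(n+1)}\Big)\le\min_{\mathbb Q\in\mathcal M}\mathrm{KL}(\mathbb P_m\|\mathbb Q)+\frac{\ln|\mathcal M|}{n+1}.$$
For a fixed model $\mathbb Q$, the average of $\ell_m$ over a fresh $(\kappa,\mu)$ equals $I_m+\mathrm{KL}(\mathbb P_m\|\mathbb Q)$. Hence $\mathbb E\,\ell_m\le\ell$ for $\hat{\mathbb Q}$.

Now average (1), and tune $\alpha$ using the upper bound on $\Lambda_m$. Failure of the envelope adds at most 1. ∎

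### A.2. Main Results in Section 3.2

**Proof of Theorem 2.** Write $\mathbb P=\mathbb P^\mu_\kappa$. Apply Lemma 2 to a fixed law $G$, with the filtration of the online interaction, so that $e_h=e(x_h)$. Condition on the episodes before $t$. Assumption 1 and Lemma 3 give
$$\mathbb E\sum_h\omega_h(3|e_h|-k(x_h))\le\sum_{x:\,\rho(x)>0}\frac{d^{\pi_t}_\kappa(x)}{\rho(x)}\,d_G(x)k(x)\big(3|e(x)|-k(x)\big)_+\le22\,C\,D^2(G,\mathbb P).$$
Also $v(G)\ge J_\kappa(\mu)-D(G,\mathbb P)$. By Lemma 1, for any admissible hypotheses and any $\nu$,
$$\mathrm{Reg}_T(\kappa,\mu)\le3\alpha\Lambda T+\frac{40\,\mathrm{KL}(\nu\|q_1)+11\,CT\varepsilon}{\alpha}+T\sqrt\varepsilon,\qquad\varepsilon=\mathbb E_{z\sim\nu}D^2(G_z,\mathbb P).\tag{3}$$

Now use predictive hypotheses. Let $\nu$ draw $i$ uniformly from $\{0,\dots,m-1\}$ and then draw $z\sim\mathbb P^{\otimes i}$. By the chain rule,
$$\mathrm{KL}(\nu\|q_1)\le\ell_m,\qquad\mathbb E_\nu\,\mathrm{KL}\big(\mathbb P\,\|\,\mathbb Q(\cdot\mid z)\big)=\ell_m/m.$$
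Since $\mathbb P$ is admissible, the triangle inequality gives $D(G_z,\mathbb P)\le2D(\mathbb Q(\cdot\mid z),\mathbb P)$. Thus $\varepsilon\le4\ell/m$.

Put $\ell'=\ell(1+CT/m)$. The right side of (3) is at most $3\alpha\Lambda T+44\ell'/\alpha+2\sqrt{\Lambda\ell'T}$. With $\alpha=\sqrt{44\ell'/(3\Lambda T)}$, this is $(2\sqrt{132}+2)\sqrt{\Lambda\ell'T}\le25\sqrt{\Lambda\ell'T}$. If this $\alpha$ exceeds 1, the claim is again trivial. ∎

### A.3. Main Results in Section 3.3

**Proof of Theorem 3.** Parts (i) and (ii) share a construction. The single action at $s_0$ leads, with probability $\lambda$, to a uniformly random one of $K$ states. Otherwise it leads to an idle state with one action and no reward. State $i$ has $A\ge2$ actions, with Bernoulli rewards of mean $\frac12+\Delta\mathbf 1\{a=\theta_i\}$. Here $\theta$ is uniform, the expert plays $\theta_i$, and
$$\Delta=\tfrac16\min\{1,\sqrt{KA/(\lambda T)}\}.$$
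Put $\rho=\lambda/K$ on these $KA$ pairs and $\rho=1$ on the other two. The mass is $2+\lambda A$, and Assumption 1 holds with $C=1$.

Fix $i$ and the other coordinates of $\theta$. Let $\mathsf P_a$ be the law of the interaction when $\theta_i=a$, and let $\mathsf P_0$ be its law when all actions at $i$ have mean $1/2$. If $n_a$ counts plays of $a$ at $i$, then
$$\mathrm{KL}(\mathsf P_0\|\mathsf P_a)\le4\Delta^2\,\mathsf E_0n_a,\qquad\sum_a\mathsf E_0n_a=\lambda T/K.$$
By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathrm{TV}(\mathsf P_0,\mathsf P_a)\le\Delta\sqrt{2\lambda T/(KA)}<\frac14.$$
So in every episode, the agent chooses $\theta_i$ on reaching $i$ with average probability at most $1/A+1/4\le3/4$. Its average regret is at least
$$\lambda T\Delta/4=\tfrac1{24}\min\{\lambda T,\sqrt{\lambda KAT}\}.\tag{4}$$

**Part (i).** Take $\lambda=1$, $A=\lfloor\Lambda\rfloor-2\ge\Lambda/3$ and $K=\lfloor\ell/\ln A\rfloor\ge\ell/(2\ln\Lambda)$. Let $\mathbb Q$ be the exact mixture over $\theta$. Then $\ell_m\le K\ln A\le\ell$, and (4) gives the claim.

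**Part (ii).** Take $\lambda=\ell/m$, $A=2$ and $K=\lfloor X/2\rfloor-1$, so that $X/3\le KA\le\lambda T$. Let $\mathbb Q$ generate independent episodes with the correct first transition, and with uniform actions and fair-coin rewards at the $K$ states. Then $\ell_m\le m\lambda(\ln2+4\Delta^2)\le\ell$, and (4) gives the claim.

**Part (iii).** Put
$$\lambda=\min\Big\{\frac14,\;\frac1{6H}\sqrt{\frac{C\Lambda\ell}m}\Big\},\qquad\beta_0=\frac{4H\lambda}{C\Lambda}\le\frac14.$$
Fix a rational $\beta\in[\beta_0,2\beta_0]$ and a large $K$ for which $\beta K$ is an integer.

*The tasks.* Each layer $1,\dots,H-1$ has one idle state with one action, and $K$ lock states with two actions. A task consists of a uniform key $\theta\in\{0,1\}^{H-2}$ and, independently in each layer, a uniform set of $\beta K$ *bad* lock states. The other lock states are *good*.

The single action at $s_0$ leads to a uniform good state with probability $\lambda$. Otherwise the episode stays idle. At a good state in layer $h\le H-2$, action $\theta_h$ leads to a uniform good state. Every other lock pair in these layers leads to a uniform bad state. The only reward is 1 at good states of layer $H-1$. The expert plays the key, then action 0, and has value $\lambda$.

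*The envelope.* Put $\rho=1$ on the $H$ pairs outside the lock and $\rho=\Lambda/(4HK)$ on lock pairs. The mass is at most $H+\Lambda/2\le\Lambda$. The expert visits a lock pair with probability at most $\lambda/((1-\beta)K)\le1/K\le\rho$. Any policy visits it with probability at most $\lambda/(\beta K)\le C\rho$.

*The model.* Let $\mathbb Q$ draw a uniform key and then generate $m$ expert episodes as if there were no bad states. Then
$$\ell_m\le(H-2)\ln2+m\lambda(H-1)\ln\frac1{1-\beta}\le H+\frac{16m\lambda^2H^2}{C\Lambda}\le\ell.$$

*The regret.* For each episode and layer, draw in advance one good and one bad state. The environment shows whichever of the two the key and the actions call for. In each layer, the joint law of these $2T$ labels is invariant under relabeling, and they are distinct with probability tending to 1 as $K\to\infty$. Up to $o(1)$ in total variation, we may therefore replace all labels by independent uniform ones. Then only the rewards depend on $\theta$.

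In that experiment, fix all randomness except $\theta$. For $j\le t$, let $\vartheta_j$ be the key that the agent would try in episode $j$ if it entered the lock and all earlier rewards were zero. These keys depend neither on $\theta$ nor on whether episode $t$ enters the lock. A reward in episode $t$ requires both entry and $\theta\in\{\vartheta_1,\dots,\vartheta_t\}$. Its probability is at most $\lambda T2^{-(H-2)}\le\lambda/8$. For large $K$, the average regret is thus at least $\lambda T/2$. ∎

**Proof of Theorem 4.** The single action at $s_0$ leads to a uniform one of $2^b$ states, each with four actions. Draw tasks $0,\dots,8^b$ independently, as follows. Independently at each state, two uniformly chosen actions have reward 1 and the other two have reward 0. The expert's action $\theta(s)$ is chosen uniformly from the two rewarded ones.

The instance is the uniform distribution on these tasks, with the exact mixture as its model. Put $\rho=1$ at $s_0$ and $\rho=2^{-b}$ elsewhere. Then $\Lambda=5$, $C=1$ and $\ell_m\le\ln(8^b+1)$. By symmetry, we may take task 0 as the test task.

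A list containing a zero return, or two different actions at one state, always fails. Any other list assigns actions to some states, and the encoder returns the law of a uniformly chosen expert that agrees with the assignment.

Let $\mathcal E$ be the event that every assignment on fewer than $b$ states agrees with at least $2^b$ of the experts $1,\dots,8^b$. It suffices to check assignments on $b-1$ states. There are at most $2^{b(b+2)}$ of them, and each agrees with $4\cdot2^b$ experts on average. By the Chernoff bound, for $b\ge7$,
$$\Pr(\mathcal E^c)\le2^{b(b+2)}e^{-2^{b-1}}\le2^{-b}.$$

Consider a *null* interaction, in which the encoder omits task 0. If $j$ other experts agree with a query, the real and null answers can be coupled so that they differ with probability at most $\mathbf 1\{\text{expert 0 agrees}\}/(1+j)$. There are two cases.

- The query involves fewer than $b$ states. On $\mathcal E$, this probability is at most $2^{-b}$.
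- The query involves at least $b$ states. The null interaction depends on task 0 only through its rewards. Given these rewards, the other tasks and the transcript, the actions of expert 0 are still independent fair choices. So it agrees with probability at most $2^{-b}$.

Hence the two interactions differ with probability at most $(N_q+1)2^{-b}$.

In the null interaction, the expected reward at a previously unvisited state is $1/2$, and each episode revisits a state with probability at most $T2^{-b}$. The real average return is therefore at most $1/2+(N_q+T+1)2^{-b}$, while every expert has value 1. This holds on average over the random instance, so it holds for some instance. ∎

### A.4. Omitted Proofs of the Lemmas in Section 4

**Proof of Lemma 1.** Fix $t$, and let $\mathbb E_t$ denote expectation given the earlier episodes.

*The critic is close to the pooled value.* By the definition of $\pi_t$, we have $\mathbb E_{\bar G}[w_h\mathbf 1\{s_h=s\}]\,\pi_t(a\mid s)=d_{\bar G}(s,a)$. Summing over layer $h$,
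$$\mathbb E_{\bar G}[w_hV(s_h)]=\sum_{x,y}d_{\bar G}(x,y)(1-k(x))f(y)=\mathbb E_{\bar G}\big[w_{h+1}(r_h+V(s_{h+1}))\big].$$
Telescoping gives
$$V(s_0)=\mathbb E_{\bar G}\Big[w_H+\sum_hw_{h+1}r_h\Big]\ge\mathbb E_{\bar G}[w_H(1+R)].$$
By (2), $\mathbb E_{\bar G}[1-w_H]=\sum_xd_{\bar G}(x)k(x)\le\alpha\Lambda$. Since $1+R\le2$,
$$V(s_0)\ge1+v(\bar G)-2\alpha\Lambda.\tag{5}$$

*The scores average to the online return.* Each $G_z$ is admissible, so $d_{G_z}\le\rho$ and the minimum in $\omega_h$ equals $d_{G_z}(x_h)/\rho(x_h)$. The quantity $d_G(x,y)$ is linear in $G$. If $k(x_h)<1$, then $k(x_h)d_{\bar G}(x_h)/\rho(x_h)=\alpha$. If $k(x_h)=1$, then $w_{h+1}=0$. Therefore
$$\sum_zq_t(z)Z_t(G_z)=\alpha\Big[v(\bar G)+\sum_hw_{h+1}\big(f(y_h)-P_{\bar G}f(x_h)+k(x_h)\big)\Big].$$
The online action is drawn from $\pi_t$, so $\mathbb E_t[w_{h+1}P_{\bar G}f(x_h)]=\mathbb E_t[w_hV(s_h)]$. Telescoping again,
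$$\mathbb E_t\sum_hw_{h+1}\big(f(y_h)-P_{\bar G}f(x_h)\big)=\mathbb E_t\Big[w_H+\sum_hw_{h+1}r_h\Big]-V(s_0).$$
By (2), $\sum_hw_{h+1}k(x_h)\le1-w_H$. Together with (5), this gives
$$\mathbb E_t\sum_zq_t(z)Z_t(G_z)\le\alpha\big[v(\bar G)+1+\mathbb E_tR(\tau_t)-V(s_0)\big]\le\alpha\,\mathbb E_tR(\tau_t)+2\alpha^2\Lambda.\tag{6}$$

*The weights.* On every run, Jensen's inequality, the update rule and $\ln(1+u)\le u$ give
$$\frac1{40}\sum_t\mathbb E_{z\sim\nu}\,g_t(G_z)-\mathrm{KL}(\nu\|q_1)\le\ln\sum_zq_1(z)\prod_t\Big(1+\frac{Z_t(G_z)}{40}\Big)\le\frac1{40}\sum_t\sum_zq_t(z)Z_t(G_z).$$
Take expectations and apply (6). ∎

**Proof of Lemma 2.** Write $Z_t(G)=\alpha v(G)+M+B+N$, where
$$M=\sum_h\omega_h(\xi_h-e_h),\qquad B=\sum_h\omega_he_h,\qquad N=\sum_h\omega_hk(x_h).$$
The terms of $M$ are martingale differences. Since $|\xi_h|\le2$ and $\omega_h\le k(x_h)$, we have $\mathbb EM=0$ and $\mathbb EM^2\le4\,\mathbb EN$. Since $\sum_h\omega_h\le1$, we also have $B^2\le2|B|$ and $N^2\le N$. Hence
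$$\mathbb EZ_t(G)^2\le4\,\mathbb E[\alpha^2+M^2+B^2+N^2]\le4\alpha^2+8\,\mathbb E|B|+20\,\mathbb EN.$$
Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\mathbb E\,g_t(G)\ge\mathbb EZ_t(G)-\frac{\mathbb EZ_t(G)^2}{40}\ge\alpha\,\mathbb E\,v(G)-\frac{\alpha^2}{10}-\frac65\,\mathbb E|B|+\frac12\,\mathbb EN.$$
The claim follows because $|B|\le\sum_h\omega_h|e_h|$ and $6/5\le3/2$. ∎

**Proof of Lemma 3.** Write $\mathbb P=\mathbb P^\mu_\kappa$ and $D=D(G,\mathbb P)$. Let $\sigma(x)=\operatorname{sign}(e(x))\,\mathbf 1\{3|e(x)|>k(x)\}$. Define a function of the episode by $F=M-N$, where
$$M=3\sum_hw_hk(x_h)\sigma(x_h)\big(P_\kappa f(x_h)-f(y_h)\big),\qquad N=\sum_hw_hk(x_h)^2\sigma(x_h)^2.$$
By the definitions of $d_G$ and $P_G$, the left side of the lemma equals $\mathbb E_GF$. By (2), $F\le6$ and $0\le N\le1$.

Put $\eta=\mathbb E_{\mathbb P}N$. Under $\mathbb P$, the terms of $M$ are martingale differences, and $f\in[0,2]$ has conditional variance at most 1. So $\mathbb E_{\mathbb P}F=-\eta$, $\mathbb E_{\mathbb P}M^2\le9\eta$ and $\mathbb E_{\mathbb P}N^2\le\eta$. It follows that $\mathbb E_{\mathbb P}F^2\le16\eta$.

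Finally, use the identity
$$G-\mathbb P=2\sqrt{\mathbb P}\,(\sqrt G-\sqrt{\mathbb P})+(\sqrt G-\sqrt{\mathbb P})^2.$$
With the Cauchy–Schwarz inequality, it gives
$$\mathbb E_GF\le-\eta+8\sqrt\eta\,D+6D^2\le22D^2.\qquad∎$$
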